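# Rewards Never Seen Together: Treewidth and the Value of a Joint Law in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, the environment draws rewards for all $d$ items, but only those of one action are revealed. We ask whether the player can profit from the mere existence of the full vector. Suppose that joint laws are assumed only for the actions and for sets of at most $k$ items. We determine exactly when this weaker assumption is harmless: $k$ must reach a width of the action set, which is essentially the treewidth of its graph of reachable couples. Below this threshold, there are ordinary instances on which a gap-free regret $O(\log T)$ is compatible with a $\tilde O(\sqrt T)$ worst case, whereas every policy that keeps this worst case under the weaker assumption pays $\tilde\Omega(\sqrt T)$. We also give a wrapper that adds $O(\log T)$ to the regret of any algorithm and obtains this improvement on action sets with eight items per action, against $k=\Omega(d)$. For finitely valued rewards, we bound the possible gain sharply in terms of the smallest atom of the law.

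## 1 Introduction

Semi-bandit algorithms have adapted to successively finer features of the rewards: ranges, variances and then covariances. The algorithm `OLS-UCB-C` of Zhou et al. (2024) estimates one covariance for each *reachable* couple, meaning two items that share an action. Its authors point out that the resulting matrix need not be positive semi-definite. The algorithm thus never checks that its estimates could come from a single random vector.

This paper studies what such a check is worth, and how many items it must involve.

**Problem formulation.** There are $d$ items and a set $\mathcal A$ of $P$ actions. An action is a set of at most $m$ items, identified with its indicator vector. Every item belongs to some action. Rewards lie in a known product $\mathcal Y=\prod_i\mathcal Y_i$ of compact subsets of $\mathbb R$.

Playing $a$ reveals a fresh draw $(Y_i)_{i\in a}$ from a law $\nu_a$ and earns its sum. With item means $\mu$ and gaps $\Delta_a=\max_b\langle b-a,\mu\rangle$, the regret of a policy $\pi$ is
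$$R_T(\pi,\nu)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$
Policies may know $T$. We write $\Delta=\max_a\Delta_a$, and $\tilde O,\tilde\Omega$ hide powers of $\log T$.

**Assumptions.** The usual assumption is that the environment is *global*: the $\nu_a$ are marginals of one law $\nu$ on $\mathcal Y$.

Let $\mathcal J_k$ consist of the sets of items that have at most $k$ elements or are contained in an action. A *$k$-local environment* is a family of laws $(\nu_S)_{S\in\mathcal J_k}$ in which $\nu_S$ is the marginal of $\nu_{S'}$ whenever $S\subseteq S'$. Means and reachable covariances are well defined already for $k=0$, and $k=d$ is the global case. We let $W_T^k(\pi)$ be the supremum of the regret of $\pi$ over $k$-local environments.

**A first example.** A user is shown $m$ products and clicks on at most one, choosing product $i$ with probability $\mu_i$. Locally, this only requires $\sum_{i\in a}\mu_i\le1$ for each action. On $[0,1]^d$, however, expanding $(1-\sum_iy_i)^2\ge0$ and using $y_i^2\le y_i$ gives
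$$\sum_iy_i\le1+2\sum_{i<j}y_iy_j.\tag{1}$$
In a global environment, a player who sees no double clicks can therefore bound $\mu_d$ by roughly $1-\sum_{i<d}\mu_i$. Checking that double clicks have probability $O(\epsilon)$ takes about $1/\epsilon$ displays of product $d$. Estimating $\mu_d$ directly to that precision takes about $1/\epsilon^2$.

### 1.1 Existing work and limitations

Kveton et al. (2015) proved a $\tilde O(\sqrt{mdT})$ bound for `CUCB`. Perrault et al. (2020) obtained covariance-adaptive gap-dependent bounds. Zhou et al. (2024) proved the gap-free rate
$$\tilde O\Big(\big(T\textstyle\sum_i\max_{a\ni i}\sum_{j\in a}(\Sigma_{ij})_+\big)^{1/2}\Big),$$
where $\Sigma$ is the covariance matrix, and Kim et al. (2025) attained it with few oracle calls. These analyses use the reward vector only through its played coordinates, so they apply to $0$-local environments. The accompanying lower bounds use disjoint actions, for which local and global environments cannot be told apart.

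A second line of work seeks instance-optimal regret in a given model (Graves and Lai, 1997; Van Parys and Golrezaei, 2020; Dong and Ma, 2023; Wagenmaker and Foster, 2023). Its guarantees are asymptotic or carry gap-dependent remainders, and it does not compare the models above. Gupta et al. (2021) use one arm to bound another, through relations supplied in advance. Our relations are verified from the data.

Whether consistent marginals admit a joint law is a classical question. Vorob'ev (1962) showed that they always do exactly on acyclic hypergraphs. Inequality (1) is of Boole–Bell type (Pitowsky, 1989), and the three-item form of our example goes back to Specker (1960). Treewidth governs local consistency for marginals (Wainwright and Jordan, 2004) and for constraint satisfaction (Atserias et al., 2007).

We borrow the parity constructions of that literature (Tseitin, 1968; Cai et al., 1992; Atserias and Kolaitis, 2021). For regret, a family without a joint law is not enough. It must also be statistically close to a global law, agree with it on every optimal action, and make another action better.

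### 1.2 Contributions

**Two algorithms (Section 2).** `GLUE-C` and `GLUE-I` use confidence regions made of global laws. `GLUE-C` is never worse than a given base algorithm by more than $O(\log T)$.

**An exact threshold (Section 3).**

- The $k$-local model is harmless if and only if $k\ge w(\mathcal A)$, a variant of treewidth (Theorem 2).
- The separation can occur with $m=8$, $P<d$, $k=\Omega(d)$ and a unique optimal action (Theorem 3).
- Positive semi-definiteness alone can produce the gain (Proposition 1), but it does not account for all of it.
- Laws whose atoms are all large gain little (Theorem 4).

*Table 1. Regret on the global instances of Theorems 2 and 3, whose gap is $\epsilon$. Constants may depend on $\mathcal A$.*

| Policy | Guarantees hold on | Gap-dependent | Gap-free |
|---|---|---|---|
| Any, e.g. `CUCB`, `OLS-UCB-C` | $k$-local environments | $\Omega(\log T/\epsilon)$ | $\tilde\Omega(\sqrt T)$ |
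| `GLUE` | global environments | $O(\log T)$ | $O(\log T)$ |

## 2 Algorithms exploiting the joint law: `GLUE-C` and `GLUE-I`

### 2.1 Algorithms

Let $D\ge1$ be the length of an interval containing all totals $\langle a,y\rangle$. The inputs are a base policy $\pi_0$, a number $K\ge D$, and for each action a finite set $\mathcal F_a$ of $[0,1]$-valued functions of $y_a$, called *statistics*. Each $\mathcal F_a$ always includes the total, shifted and divided by $D$. Set
$$L=\log\Big(2T^2\sum_a|\mathcal F_a|\Big),\qquad\kappa=64K^4.$$

**Confidence region.** Let $n_a$ be the current number of plays of $a$, and $\hat f$ the average of $f\in\mathcal F_a$ over them. Write $\nu'(f)$ for the mean of $f$ under $\nu'$. The region $\mathcal N$ consists of the *global* laws $\nu'$ such that
$$\Big|\sqrt{\nu'(f)}-\sqrt{\hat f}\Big|\le\sqrt{L/n_a}\qquad\text{for all }a\text{ and }f\in\mathcal F_a.$$
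Let $\underline\Delta_a$ and $\overline\Delta_a$ be the infimum and supremum of the gap of $a$ over $\mathcal N$.

A *sweep* plays every action once. To *hand over* is to run $\pi_0$ afresh until the end. Both algorithms hand over if $\mathcal N$ becomes empty while they are using it.

> **`GLUE-C` (commitment).** For $n=1,2,\dots$
> 1. Sweep.
> 2. If some action has $\overline\Delta_a=0$, play it until the end.
> 3. If $n\max_a\overline\Delta_a>3K\kappa L$, hand over.

The second algorithm also receives a nonempty set of *incumbent* actions.

> **`GLUE-I` (incumbents).** For $n=1,2,\dots$
> 1. Sweep.
> 2. While the currently least played incumbent $\tilde a$ satisfies $\overline\Delta_{\tilde a}\le12K\sqrt{L/n_{\tilde a}}$, play it.
> 3. If $n\max_a\underline\Delta_a>\kappa L$, hand over.

### 2.2 Regret upper bounds

Fix a global law $\nu$ with $\Delta>0$. A statistic is *rare* if $\nu(f)\le\Delta$. A *certificate for $a$ against $b$* is an inequality
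$$\langle a-b,y\rangle\ge\theta_0+\sum_f\theta_ff(y)\qquad\text{for all }y\in\mathcal Y,\tag{2}$$
with $\sum_f|\theta_f|\le K$, whose right-hand side has mean at least $\Delta/K$ under $\nu$.

**Theorem 1.** *Let $\Gamma=3PK\kappa L+(P+1)D$, and let $\nu$ be a global law.*

*(i) The regret of `GLUE-C` is at most $R_T(\pi_0,\nu)+\Gamma$. That of `GLUE-I` is at most $R_T(\pi_0,\nu)+\Gamma+20K\sqrt{PLT}$, and at most $R_T(\pi_0,\nu)+O(\log T)$ for fixed $\nu$.*

*(ii) Suppose that one action has certificates against all others, using only rare statistics. Suppose also that every $|\langle a-b,y\rangle|$ is bounded on $\mathcal Y$ by a nonnegative combination of rare statistics of total weight at most $K$. Then `GLUE-C` has regret at most $\Gamma$.*

*(iii) Suppose that the incumbents are exactly the optimal actions. Suppose also that, against each other action, some incumbent has a certificate whose statistics are rare or belong to incumbents. Then `GLUE-I` has regret at most $\Gamma$.*

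The proof is in Appendix A. Note that $\Gamma$ contains no inverse gap.

## 3 The value of the joint law

Call a family $(\nu^\epsilon)_{0<\epsilon\le\epsilon_0}$ of global laws *$k$-hard with constant $M$* if every policy $\pi$ satisfies both of the following.

- **Gap-free bound.** If $W_T^k(\pi)\le\epsilon_0T/22$, then
$$\sup_\epsilon R_T(\pi,\nu^\epsilon)\ge\frac{T}{22M\,W_T^k(\pi)}.$$
- **Gap-dependent bound.** If $\pi$ has regret at most $T^{o(1)}$ on each $k$-local environment, then $\liminf_TR_T(\pi,\nu^\epsilon)/\log T\ge1/(M\epsilon)$ for each $\epsilon$.

These bounds also cover policies designed for the family.

### 3.1 An exact threshold

Let $G$ be the graph on the items whose edges are the reachable couples. A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag. The treewidth $\mathrm{tw}$ is the least possible size of a largest bag, minus one. Define
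$$w(\mathcal A)=\min\{k\ge0:\ G\text{ has a tree decomposition with all bags in }\mathcal J_k\}.$$

If $\mathrm{tw}(G)\ge m$, then $w(\mathcal A)=\mathrm{tw}(G)+1$. Disjoint actions have width $0$. The family of all $m$-sets has width $d$ when $2\le m<d$.

**Theorem 2.** *Let $\mathcal Y=[-2,2]^d$, and let $\mathcal A$ be any action set in which no two items belong to exactly the same actions.*

*(i) If $k\ge w(\mathcal A)$, every $k$-local environment has the same action laws as a global one. All regret guarantees therefore transfer unchanged.*

*(ii) If $k<w(\mathcal A)$, there is a family $(\nu^\epsilon)_{0<\epsilon\le1/4}$ that is $k$-hard with constant $4$. For suitable inputs depending only on $\mathcal A$ and $k$, `GLUE-I` satisfies*
$$\sup_\epsilon R_T(\nu^\epsilon)=O(\log T),\qquad\sup_{\nu\text{ global}}R_T(\nu)=O(\sqrt{T\log T}),$$
*and has regret $O(\log T)$ on each fixed global law.*

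**Multiple plays.** For $m$-sets, even the joint existence of every $d-1$ rewards is no substitute for that of all $d$. This holds already when only two rewards are seen at a time.

### 3.2 Improvement over covariance-adaptive algorithms

The next separation needs no incumbents, no ties and no tailored statistics.

**Theorem 3.** *There is a universal $c>0$ such that the following holds for every large even $P$. Let $d=3P+3$ and $\mathcal Y=\{-1,0,1\}^d$. There are a set of $P$ actions with $m=8$, an integer $k\ge cd$, and a family $(\nu^\epsilon)_{0<\epsilon\le1/4}$ with a unique optimal action that is $k$-hard with constant $4$.*

*Run `GLUE-C` with any base policy $\pi_0$, with $K=17\cdot3^8P$, and with the indicators of all outcomes of each action as statistics. Its regret is $O(d^6\log(dT))$ uniformly on this family, and at most $R_T(\pi_0,\nu)+O(d^6\log(dT))$ on every global law.*

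With `OLS-UCB-C` as base policy, all its guarantees are kept up to an additive logarithmic term, while the regret on this family drops from $\tilde\Omega(\sqrt T)$ to $O(\log T)$.

**Positive semi-definiteness.** In the introductory example, first and second moments suffice.

**Proposition 1.** *Let $\mathcal A$ consist of all $m$-sets, where $2\le m<d$, and let $\mathcal Y=[0,1]^d$. Under $\nu^\epsilon$, let $Y$ be a random coordinate vector, with $\mu_i=(1+\epsilon)/d$ for $i<d$ and $\mu_d=\mu_1-\epsilon$.*

*For $\epsilon_0=1/(4d)$, this family is $(d-1)$-hard with constant $12d$. `GLUE-I` has regret $O(\log T)$ uniformly on it, with $K=d^2$, the statistics $y_i$ and $y_iy_j$, and the actions avoiding item $d$ as incumbents.*

The local environment behind this lower bound has an indefinite covariance matrix (Appendix C). In contrast, the one behind Theorem 3 agrees with a global law on every reachable couple (Section 5.3). No constraint on covariances can exclude it.

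### 3.3 Laws that gain little

**Theorem 4.** *Let $\mathcal Y$ be finite, let each action have at most $Q$ outcomes, and fix $\rho>0$. Put*
$$n=\big\lceil8P^29^m\rho^{-2}(Q+\log(PT))\big\rceil,\qquad\Lambda=\Delta+n\sum_a\Delta_a.$$
*For every policy $\pi$ there is a policy $\pi'$ with the following properties.*

*(i) On every global law giving mass at least $\rho$ to each point of $\mathcal Y$, we have $R_T(\pi')\le R_T(\pi)+\Lambda$.*

*(ii) On every $0$-local environment, $R_T(\pi')\le\Lambda+R_T(\mathtt{UCB})+R_T(\pi)$. The last term is absent unless the action laws are those of a global environment.*

Here `UCB` is the usual bandit algorithm run on the totals. The order $\rho^{-2}\log T\sum_a\Delta_a$ of the overhead is necessary on every action set of Theorem 2 with $w(\mathcal A)>0$, at gaps of order $\rho$. Both claims are proved in Appendix D.

## 4 Construction of local environments

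**Locating the obstruction.** The following lemma is proved in Appendix B.

**Lemma 1.** *If $k<w(\mathcal A)$, there is a set $V$ of items, contained in no action, whose induced graph $H=G[V]$ has these properties.*

*(a) The graph $H-S$ is connected whenever $S$ is contained in an action, including $S=\emptyset$.*

*(b) One can choose a component $\beta(S)$ of $H-S$ for every $S\in\mathcal J_k$, so that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$.*

**Parity laws.** Let $H=(V,E)$ be any connected graph. A *charge* is a vector $c\in\{\pm1\}^V$. It is *even* if $\prod_vc_v=1$, and *odd* otherwise. For even $c$, let $\lambda^c$ be the uniform law on
$$\Big\{u\in\{\pm1\}^E:\ \prod_{e\ni v}u_e=c_v\text{ for all }v\Big\}.$$
Negating $u$ along a path changes exactly the products at its two ends. These sets are therefore nonempty. Moreover, this operation maps $\lambda^c$ to the law whose charge is flipped at both ends.

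Suppose that each reward $Y_i$ is a function of the signs on a set $E_i$ of edges, and write $E_S=\bigcup_{i\in S}E_i$.

**Lemma 2.** *Suppose that each $S\in\mathcal J_k$ has a nonempty vertex set $\beta(S)$ that is connected by edges outside $E_S$, with $\beta(S')\subseteq\beta(S)$ for $S\subseteq S'$. Given an odd charge $c$, flip it at some $x\in\beta(S)$, and let $\nu_S^c$ be the law of $Y_S$ under the resulting parity law. Then $\nu_S^c$ does not depend on $x$, and $(\nu_S^c)_S$ is a $k$-local environment.*

*Proof.* Two choices of $x$ are joined by a path avoiding $E_S$, and negating along it leaves $Y_S$ unchanged. For $S\subseteq S'$, use the same $x\in\beta(S')$ for both sets. ∎

For even $c$, we let $\nu^c$ be the global law of $Y$ under $\lambda^c$. Averaging $\nu^c$ over any random charge gives a $k$-local environment.

## 5 Regret separations

### 5.1 Template bound

The following two-point argument yields a trade-off of the kind studied by Lattimore (2015).

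**Proposition 2.** *Suppose that, for each $\epsilon\le\epsilon_0$, all positive gaps of $\nu^\epsilon$ equal $\epsilon$, and there is a $k$-local environment $\nu'$ such that:*

- *every optimal action of $\nu^\epsilon$ has the same law under $\nu'$, and has gap at least $\epsilon$ there;*
- *every other action satisfies $\mathrm{KL}(\nu_a^\epsilon\|\nu'_a)\le M\epsilon^2$.*

*Then the family is $k$-hard with constant $M$.*

*Proof.* Let $R$ and $R'$ be the regrets on $\nu^\epsilon$ and $\nu'$, and let $N$ count the plays that are suboptimal for $\nu^\epsilon$. The divergence between the two interactions is at most $M\epsilon^2\,\mathbb EN=M\epsilon R$. The Bretagnolle–Huber inequality then gives
$$R+R'\ge\frac{\epsilon T}2\big(\mathbb P(N\ge T/2)+\mathbb P'(N<T/2)\big)\ge\frac{\epsilon T}4e^{-M\epsilon R};$$
see Lattimore and Szepesvári (2020, Lemma 15.1 and Theorem 14.2). In particular $W_T^k(\pi)>0$, and
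$$R\ge\frac1{M\epsilon}\log\frac{\epsilon T}{4(R+R')}.\tag{3}$$
The gap-dependent bound follows. For the gap-free bound, use $R+R'\le2W_T^k(\pi)$, take $\epsilon=22W_T^k(\pi)/T$, and note that $22/8>e$. ∎

### 5.2 Proof of Theorem 2

**Part (i).** Root a tree decomposition with bags in $\mathcal J_k$, and draw the root bag from its law. For a child $B'$ of a bag $B$, draw the items of $B'\setminus B$ from the conditional law of $\nu_{B'}$ given $B\cap B'$. None of these items was drawn earlier. By induction and consistency, each bag $B$ has law $\nu_B$. Each action is a clique, so it lies in a bag and has the required law.

We turn to part (ii). Take $V$, $H$ and $\beta$ from Lemma 1.

**A distinguished item.** Choose an action $a^\circ$ whose trace $X=a^\circ\cap V$ is maximal under inclusion. Among the items of the nonempty set $V\setminus X$, choose $o$ belonging to the fewest actions. We use three facts.

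1. Every action containing $o$ misses an item of $X$, by maximality.
2. Every $v\in V\setminus\{o\}$ lies in an action avoiding $o$. For $v\in X$, take $a^\circ$. For any other $v$, if all its actions contained $o$, the choice of $o$ would force $v$ and $o$ to belong to the same actions.
3. Every edge of $H$ lies on a cycle. Indeed, $H$ is connected and $V$ lies in no action, so $|V|\ge3$. By Lemma 1(a), $H$ has no cut vertex.

**Rewards.** Give the edges of $H$ distinct weights $\omega_e\in\{1/2,1/4,\dots\}$. Items outside $V$ have reward zero. For $v\in V$, set
$$Y_v=\sum_{e\ni v}\omega_eu_e+\mathbb 1\{v=o\}\prod_{e\ni o}u_e.$$
The sum has absolute value less than one and determines its signs. Hence $Y_v\in[-2,2]$, and $Y_v$ determines the signs of all edges at $v$. Lemma 2 applies with $E_v$ the set of these edges.

For signs $s,s'$, define a random charge as follows: $c_o=s$, the vector $c_X$ is uniform subject to having product $s'$, and $c_v=1$ elsewhere. It is even exactly when $s=s'$.

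Let $\mathsf P^\theta$ be the global law obtained when $s=s'$ has mean $\theta$. Negating a cycle shows that each $u_e$ has mean zero. Thus $\mu_o=\theta$, and all other means vanish. We take $\nu^\epsilon=\mathsf P^{-\epsilon}$. Its optimal actions are those avoiding $o$, and the others have gap $\epsilon$.

**The local alternative.** Let $\nu'$ be obtained from independent $s$ and $s'$, with means $+\epsilon$ and $-\epsilon$. By Lemma 1(a), $\beta(a)=V\setminus a$ for every action.

- If $o\notin a$, repair odd charges at $o$. This replaces $s$ by $s'$, so $\nu'_a=\mathsf P_a^{-\epsilon}$.
- If $o\in a$, repair them at an item of $X\setminus a$, which exists by fact 1. This replaces $s'$ by $s$, so $\nu'_a=\mathsf P_a^{+\epsilon}$.

The formerly optimal actions keep their laws and now have gap $\epsilon$. For the others, data processing bounds the divergence by that of the sign, which is
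$$\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2.$$
Proposition 2 gives hardness.

**Certificates.** The incumbents are the actions avoiding $o$. Let $Z_a$ be the finite support of $\nu_a^\epsilon$, which does not depend on $\epsilon$. Use as statistics the indicators of the points of $Z_a$ and of its complement. Put
$$B(y)=\sum_a\mathbb 1\{y_a\notin Z_a\}.\tag{4}$$

Suppose that $B(y)=0$. Then $y$ vanishes outside $V$, and each $y_v$ decodes to signs on the edges at $v$. The two ends of an edge agree, since they share an action. This defines a vector $u$ whose product at each vertex outside $X\cup\{o\}$ is one. Every edge has two ends, so
$$\prod_{e\ni o}u_e=\prod_{v\in X}\prod_{e\ni v}u_e.$$
The right-hand side is a function of $y_{a^\circ}$. By fact 2, each single $u_e$ is also a function of the outcome of an incumbent.

Consequently, on $\{B=0\}$, each $\langle a^\circ-b,y\rangle$ equals a fixed linear combination $g_b(y)$ of point indicators of incumbents. Both sides are bounded on $\mathcal Y$, so for some constant $K_0$,
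$$\langle a^\circ-b,y\rangle\ge g_b(y)-K_0B(y)\qquad\text{for all }y\in\mathcal Y.\tag{5}$$
Under $\nu^\epsilon$, the terms of $B$ have mean zero and equality holds almost surely. For suboptimal $b$, this is a certificate, with $K$ independent of $\epsilon$.

**Conclusion of the proof.** Apply Theorem 1(i) and (iii) with $\pi_0=\mathtt{UCB}$. ∎

### 5.3 Proof of Theorem 3

**Action set.** There is $c_0>0$ such that, for every large even $P$, some 3-connected cubic graph $H$ on $P$ vertices has at least $c_0|U|$ edges leaving each vertex set $U$ with $|U|\le P/2$. A random cubic graph has both properties with probability tending to one (Wormald, 1981; Bollobás, 1988).

Fix distinct vertices $\ell$ and $r$. The items are:

- two items per edge $e$, with rewards $u_e$ and $-u_e$;
- two items $z_\ell=\prod_{e\ni\ell}u_e$ and $z_r=\prod_{e\ni r}u_e$;
- one Bernoulli$(\epsilon)$ item $h$, independent of the others in every environment below.

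For each vertex $v$, the action $a_v$ contains the six items of the edges at $v$. It also contains $z_\ell$ if $v=\ell$, and $z_r$ otherwise. Finally, $a_r$ contains $h$.

Under $\nu^\epsilon$, the charge $c_\ell=c_r$ is a fair sign, and all other charges are one. Thus $a_r$ has mean $\epsilon$, and every other action has mean zero.

**The local alternative.** Let $k=\lfloor c_0P/7\rfloor$. For $S\in\mathcal J_k$ and large $P$,
$$|E_S|\le\max(3k,6)<c_0P/2.$$
Removing $E_S$ leaves a component $\beta(S)$ with more than $P/2$ vertices. Otherwise, summing the expansion bound over all components would give $|E_S|\ge c_0P/2$. This component is unique and shrinks as $S$ grows, so Lemma 2 applies.

Define $\nu'$ by making $c_\ell$ and $c_r$ independent, with means $2\epsilon$ and $0$. For $v\ne\ell$, 3-connectivity gives $\ell\in\beta(a_v)$. Repairing at $\ell$ shows that $a_v$ keeps its law.

For $a_\ell$, repair at $r$. Its law is then that of a common charge $c_\ell=c_r$ with mean $2\epsilon$. Hence $a_\ell$ has mean $2\epsilon$, and its divergence is at most
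$$-\tfrac12\log(1-4\epsilon^2)\le4\epsilon^2.$$
Proposition 2 gives hardness.

Any two edges at $\ell$ lie on a common cycle, so the three signs at $\ell$ are uniform given their product. Therefore $\nu'$ agrees on every reachable couple with a global law: take $\nu^\epsilon$ and replace $z_\ell$ by an independent sign of mean $2\epsilon$. This proves the claim made after Proposition 1.

**Conclusion of the proof.** Define $Z_a$ and $B$ as in (4). If $B(y)=0$, the edge items cancel in pairs, and multiplying all parity constraints gives $z_\ell=z_r$. Since $|\langle a-b,y\rangle|\le15$ everywhere, for all $y$ we have
$$\langle a_r-b,y\rangle\ge\mathbb 1\{y_h=1\}-16B(y)\quad(b\ne a_r),$$
$$|\langle a-b,y\rangle|\le\mathbb 1\{y_h=1\}+16B(y)\quad(a,b\in\mathcal A).$$
Both right-hand sides are combinations of outcome indicators of probability at most $\epsilon$, with total weight at most $K$. The first has mean $\epsilon$. Theorem 1(i) and (ii) apply, with $\Gamma=O(d^6\log(dT))$. ∎

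## 6 Concluding remarks

The existence of a full reward vector can separate logarithmic from square-root gap-free regret. The width $w(\mathcal A)$ says exactly how many rewards must exist jointly for nothing to be lost.

The gain is specific to certain instances. By Theorem 4, for finitely valued rewards a large gain requires nearly impossible outcomes, as with mutually exclusive clicks. The constants of Theorem 2 may be exponential in $d$, and `GLUE` optimizes over all joint laws, so we make no claim of computational efficiency. Proposition 1 suggests semi-definite relaxations of $\mathcal N$ as a practical intermediate step.

# Appendix

Appendix A analyzes the algorithms, and Appendix B proves the graph lemma. Appendices C and D treat the introductory example and laws with large atoms.

## A Proof of the upper bounds (Theorem 1)

**Favorable event.** For an average of $j$ i.i.d. $[0,1]$-valued variables with mean $q$, the tail beyond $p$ has probability at most $e^{-j\,\mathrm{kl}(p,q)}$ (Hoeffding, 1963). Also, $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$. A union bound over statistics and sample sizes shows that $\nu\in\mathcal N$ at all times, with probability at least $1-1/T$.

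Failure of this event contributes at most $D$ to the regret before handover. The rounds after handover contribute at most $R_T(\pi_0,\nu)$. From now on, we work on the favorable event. For $\nu'\in\mathcal N$ and $f\in\mathcal F_a$, the square roots of $\nu'(f)$ and $\nu(f)$ differ by at most $2\sqrt{L/n_a}$. Therefore
$$|\nu'(f)-\nu(f)|\le\min\Big\{4\sqrt{L/n_a},\ \ 4\sqrt{\nu(f)L/n_a}+4L/n_a\Big\}.\tag{6}$$
In particular, the two mean totals of $a$ differ by at most $4D\sqrt{L/n_a}$.

**Part (i).** `GLUE-C` commits only to optimal actions. If it starts sweep $n+1$, then $n\Delta\le3K\kappa L$. Its sweeps thus cost at most $P(3K\kappa L+D)$.

If `GLUE-I` starts sweep $n+1$, then step 3 and (6) give
$$n\Delta\le\kappa L+8D\sqrt{Ln}.$$
Since $n\le T/P$, its sweeps cost at most $P(\kappa L+D)+8D\sqrt{PLT}$.

Next, let $n_a$ be the count of an incumbent $a$ just before its last play in step 2. It has at most $n_a$ such plays, because a sweep came first. The test gives
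$$n_a\Delta_a\le12K\sqrt{Ln_a}.$$
By Cauchy–Schwarz, step 2 costs at most $12K\sqrt{PLT}$. For fixed $\nu$, the two displays give $n=O(L)$ if $\Delta>0$, and $n_a=O(L)$ if $\Delta_a>0$.

**Using a certificate.** Suppose that $n\ge\kappa L/\Delta$ sweeps are complete. By (6), the error on a rare statistic is at most $8\Delta/\sqrt\kappa=\Delta/K^2$. Each $\nu'\in\mathcal N$ is a law on all of $\mathcal Y$, so we may integrate (2) against it. Writing $\mu'$ for its mean, we obtain
$$\langle a-b,\mu'\rangle\ge\frac\Delta K-K\frac\Delta{K^2}-4K\sqrt{L/n_{\tilde a}}=-4K\sqrt{L/n_{\tilde a}}.\tag{7}$$
If only rare statistics are used, the bound is zero instead.

**Part (ii).** Rare statistics satisfy $\nu'(f)\le2\Delta+8L/n$. While $n<\kappa L/\Delta$, it follows that
$$n\overline\Delta_a\le K(2n\Delta+8L)\le3K\kappa L,$$
so there is no handover. Once $n\ge\kappa L/\Delta$, inequality (7) triggers commitment in step 2.

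**Part (iii).** There is no handover while $n<\kappa L/\Delta$, because $\underline\Delta_a\le\Delta$. Afterwards, for every $\nu'\in\mathcal N$, each incumbent exceeds $\tilde a$ by at most $8D\sqrt{L/n_{\tilde a}}$. Together with (7), this gives $\overline\Delta_{\tilde a}\le12K\sqrt{L/n_{\tilde a}}$. Step 2 then runs until the end and plays only optimal actions. The sweeps cost at most $P(\kappa L+D)$. ∎

## B Proof of Lemma 1

Take an inclusion-minimal set $V$ such that $H=G[V]$ has no tree decomposition with bags in $\mathcal J_k$. Then $V\notin\mathcal J_k$.

**Part (a).** We may assume $S\subseteq V$. If $H-S$ is disconnected, write $V=V_1\cup V_2$ with both sets proper, $V_1\cap V_2=S$, and no edges between $V_1\setminus S$ and $V_2\setminus S$. By minimality, both induced graphs have decompositions with bags in $\mathcal J_k$. The clique $S$ lies in a bag of each. Joining these two bags gives such a decomposition of $H$, a contradiction.

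**Part (b).** Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty, connected, pairwise touching sets. Seymour and Thomas (1993) proved that a graph has treewidth at least $k$ if and only if it has a bramble such that every set of at most $k$ vertices misses some member. This applies to $H$, which has no decomposition into bags of size at most $k$.

Add the sets $V\setminus a$, for $a\in\mathcal A$, to this bramble. They are nonempty, and connected by (a). Each $v\in V\cap a$ has a neighbor in $V\setminus a$, since $H-(a\setminus\{v\})$ is connected. Hence $V\setminus a$ touches every nonempty subset of $V$, and the enlarged family is still a bramble.

Every $S\in\mathcal J_k$ now misses some member. All members missed by $S$ lie in one component of $H-S$, which we call $\beta(S)$. If $S\subseteq S'$, then $\beta(S')$ is connected in $H-S$ and contains a member missed by $S$. Thus $\beta(S')\subseteq\beta(S)$. ∎

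## C Proof of Proposition 1

**Lower bound.** Let $\mu'$ be $\mu$ with $\mu_d$ increased by $2\epsilon$. For each proper subset $S$ of the items, let $\nu'_S$ give probability $\mu'_i$ to the coordinate vector of each $i\in S$, and the remaining mass to zero. Every $\mu'_i$ is at least $1/d$, so the remaining mass is at least $1/d-2\epsilon\ge1/(2d)$. This defines a $(d-1)$-local environment.

Actions avoiding item $d$ keep their laws and acquire gap $\epsilon$. For the others, mass $2\epsilon$ moves between two outcomes, so
$$\mathrm{KL}(\nu_a^\epsilon\|\nu'_a)\le\chi^2(\nu_a^\epsilon\|\nu'_a)\le4\epsilon^2(d+2d).$$
Proposition 2 applies. The covariances of $\nu'$ form the matrix $\Sigma'=\mathrm{diag}(\mu')-\mu'\mu'^\top$, for which $\mathbf 1^\top\Sigma'\mathbf 1=-2\epsilon(1+2\epsilon)<0$.

**Upper bound.** Given $b\ni d$, let $a$ replace item $d$ by some $j\notin b$. By (1),
$$\langle a-b,y\rangle\ge-1+y_j+\sum_{i<d}y_i-2\sum_{i<l}y_iy_l.$$
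The linear statistics belong to incumbents, and the products have mean zero. The total weight is $d^2$, and the right-hand side has mean $\epsilon$. Theorem 1(iii) applies. ∎

## D Proof of Theorem 4

Let $\delta=\rho/(2P3^m)$. The policy $\pi'$ first makes $n$ sweeps. It then looks for a global law $\bar\nu$, with all atoms at least $\rho$, whose action laws are within $\delta$ of the empirical ones in $\ell_1$. It runs $\pi$ afresh if one exists, and `UCB` otherwise.

By Hoeffding's inequality over all sets of outcomes, all empirical action laws are within $\delta$ of the truth, except with probability $P2^Qe^{-n\delta^2/2}\le1/T$. This proves (i).

For (ii), it suffices to show that a $0$-local environment $\nu'$ within $2\delta$ of $\bar\nu$ on every action has global action laws. We use an explicit signed extension, whose existence is known (Abramsky and Brandenburger, 2011). Fix $y^0\in\mathcal Y$. For $U\in\mathcal J_0$, let $\sigma_U$ be the signed measure $\nu'_U-\bar\nu_U$, extended to $\mathcal Y$ by freezing the other coordinates at $y^0$. Set
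$$\sigma=\sum_{S\in\mathcal J_0}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}\sigma_U.$$

The marginal of $\sigma_U$ on $a$ depends only on $U\cap a$. The inner sum therefore has zero marginal on $a$ unless $S\subseteq a$. The remaining terms sum to $\sigma_a$ by inclusion–exclusion. Hence $\bar\nu+\sigma$ has marginals $\nu'_a$. It is nonnegative, because $\|\sigma\|_1\le P3^m\cdot2\delta=\rho$. ∎

**Sharpness.** Take the family of Section 5.2 with $k=0$, and restrict each $\mathcal Y_i$ to the values that item $i$ takes. Let $\tau$ be the product of the one-item marginals of $\mathsf P^0$. It has full support and mean zero. Mix both $\nu^\epsilon$ and its alternative with $\tau$, giving $\tau$ weight $\eta=\epsilon/(4K)$, where $K\ge2$.

The smallest atom $\rho$ is then of order $\epsilon$, and the gap is $\Delta=(1-\eta)\epsilon$. The terms of $B$ remain rare, and the right-hand side of (5) has mean at least $\epsilon/2$. Thus `GLUE-I` still has regret $O(\log T)$ uniformly in $\epsilon$.

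By convexity, the divergences remain at most $4\epsilon^2\le5\Delta^2$. By (3), any policy with regret at most $T^{o(1)}$ on all $0$-local environments pays at least $(1-o(1))\log T/(5\epsilon)$. This is of order $\rho^{-2}\log T\sum_a\Delta_a$.
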